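# A BRUNN–MINKOWSKI INEQUALITY FOR EXPECTED ADVERSARIAL RISK: LIMITS OF PURIFICATION FOR LOCAL LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expected Adversarial Risk (EAR) is the probability, over the training set, that a fixed input is misclassified. It has been proposed as the objective of adversarial purification. We determine how much robustness a given EAR can provide when the learner is local. If errors at points more than $2r$ apart in $\mathbb R^d$ are uncorrelated, Euclidean attacks of radius $\epsilon$ multiply the odds of error by at least $(1+\epsilon/r)^d/16$, in harmonic mean and up to an explicit boundary effect. This is optimal up to the constant 16, in every dimension and at every radius. For Poisson samples on the sphere, an analogous inequality improves the concentration-of-measure bound when each example influences few predictions and EAR is bounded below. We then consider purifiers that are independent of the training set and move inputs by at most $\rho\gg r$. Away from the Bayes boundary, where the density varies slowly and EAR is about $\delta\to0$, the best purifier has a sharp threshold at $\epsilon=\rho(\delta^{-1/d}-1)$.

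## 1 INTRODUCTION

A classifier can be correct at a typical input with overwhelming probability and still have an error nearby. The usual explanation is concentration of measure: every set of non-negligible mass has a large neighborhood (Gilmer et al., 2018; Fawzi et al., 2018). This argument uses only the mass of the error set, and ignores how the errors depend on the training data.

Anonymous (2027), which we call the source paper, puts that dependence at the center. It defines EAR, approximates it for the fixed-radius nearest-neighbor rule, and explains purification as descent on EAR. Its Proposition 3 supplies the link to robustness. Under a monotonicity assumption, the probability that an input can be attacked equals the largest EAR in the attack ball. The source paper observes that completely independent errors would break this identity, and leaves the intermediate cases open.

In this paper, we ask how close a local learner can come to the identity, with or without purification. Local rules make strongly correlated errors at short distances, so one might expect it to hold approximately. We show that the absence of correlation at long distances already forces a loss exponential in the dimension.

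Our contributions are as follows.

- We prove a Brunn–Minkowski type inequality for random sets with a finite range of correlation (Theorem 1). It requires no stationarity and no higher-order independence, and it is sharp up to a universal constant. It also extends a known bound for partitions of Euclidean space from one point to most points (Corollary 2).
- For Poisson samples with uniform inputs on the sphere, we prove an analogue with the optimal leading exponent, for learners in which each example has small influence (Theorem 2). It is informative at polynomial sample sizes.
- We bound the attack success rate of every bounded-displacement purifier that is independent of the training set, in regions away from the Bayes boundary (Theorem 3). For small bandwidth and slowly varying density and EAR, random rounding attains the resulting threshold (Corollary 3). We give an example in which rounding succeeds and every continuous purifier fails, at the same EAR.

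## 2 PRELIMINARIES

**Risk and attack success.** Let $P$ be a distribution on $\mathbb R^d\times\{1,\dots,K\}$ with marginal density $p$ and Bayes label $k^\star$. Unless stated otherwise, the training set $\mathcal D$ consists of a $\mathrm{Poisson}(n)$ number of independent draws from $P$. A learner returns a classifier $f_{\mathcal D}$ with error set $E=\{x:f_{\mathcal D}(x)\ne k^\star(x)\}$. Writing $B(x,\epsilon)$ for the closed Euclidean ball, define

$$P_{\rm adv}(x)=\mathbb P(x\in E),\qquad A_\epsilon(x)=\mathbb P\big(E\cap B(x,\epsilon)\neq\emptyset\big).$$

The first quantity is EAR. We use the same notation for any random set $E$. Its indicator is assumed jointly Borel in the point and the randomness, and all measures are completed.

For a Borel set $U$ of positive mass, the expected attack success rate is $\mathrm{ASR}_U=\mathbb E[A_\epsilon(X)\mid X\in U]$. We write

$$\operatorname{odds}(t)=\frac t{1-t},\qquad M_r=\Big(1+\frac\epsilon r\Big)^d.$$

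**Local learners.** A learner is *$r$-local* if $f_{\mathcal D}(x)$ depends only on $x$ and the unordered examples in $B(x,r)$. Examples are the source paper's reference rule, and kernel and local polynomial rules supported in that ball. Errors of an $r$-local learner at points pairwise more than $2r$ apart are independent. We say that a random set has *range $2r$* if the events $x\in E$ and $y\in E$ are uncorrelated whenever $|x-y|>2r$.

**Variation of the density.** Let $U^\epsilon$ be the open $\epsilon$-neighborhood of $U$, and let $w^\epsilon(x)=\sup_{|y-x|<\epsilon}w(y)$. The density and the boundary of $U$ enter through one number,

$$\Lambda=\frac{\int (p\mathbb I_U)^\epsilon}{\int_U p}.$$

If $U$ is a cube of side $s$ on which $p$ is constant, then $\Lambda\le(1+2\epsilon/s)^d$. If $p$ is a Gaussian mixture with covariances at least $\sigma^2I$, then for every $U$ (Appendix A.4)

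$$\Lambda\le e^{\epsilon\sqrt d/\sigma}/\mathbb P(X\in U).\tag{1}$$

**Purifiers.** A *purifier with budget $\rho$* is a Borel map $g$ with $|g(x)-x|\le\rho$. It may depend on $P$, $n$, $\epsilon$, the learner and independent randomness, but not on $\mathcal D$. This covers movement along the population scores or the exact EAR gradient, as long as the budget is respected. The attacker sees both $g$ and $f_{\mathcal D}$.

## 3 ATTACK SUCCESS FROM FINITE-RANGE DEPENDENCE

We begin with an example that identifies the right amplification factor. We then show that no local learner does substantially better.

### 3.1 Warm-up: A Rule with Isolated Errors

Let $X$ be uniform on a cube. Independently of $X$, let the label be 2 with probability $\eta<1/2$ and 1 otherwise. Consider the $r$-local rule that predicts 2 exactly when $B(x,r)$ contains an example labelled 2.

**Proposition 1 (Amplification by the volume ratio).** *At every $x$ at distance at least $r+\epsilon$ from the complement of the cube, $\operatorname{odds}A_\epsilon(x)/\operatorname{odds}P_{\rm adv}(x)\to M_r$ as $\eta\to0$.*

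*Proof.* Let $a$ be the expected number of examples labelled 2 in $B(x,r)$. Then $P_{\rm adv}(x)=1-e^{-a}$ and $A_\epsilon(x)=1-e^{-M_ra}$. ∎

**Remark (Why averaging is not enough).** As $\eta\to0$, the correlation between two errors tends to the relative overlap of their balls. Within one attack ball, this is at least $1-2\epsilon\sqrt d/r$. The second moment method with nonnegative weights therefore detects almost no amplification when $\epsilon\ll r/\sqrt d$. Yet $M_r$ is already large when $\epsilon\gg r/d$. Our proof uses signed weights.

### 3.2 Generalization to All Local Learners

**Theorem 1 (Brunn–Minkowski inequality for finite range).** *Let $d\ge1$ and $r,\epsilon>0$, and let $E\subseteq\mathbb R^d$ be a random set of range $2r$. For every Borel $w\ge0$,*

$$\int w\,\frac{1-A_\epsilon}{A_\epsilon}\,dx\ \le\ \frac{16}{M_r}\int w^\epsilon\,\frac{1-P_{\rm adv}}{P_{\rm adv}}\,dx.\tag{2}$$

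*For no choice of $d,r,\epsilon$ can 16 be replaced by a number below 1.*

The proof is in Appendices A.1 and A.2. A covariance supported in $B(0,2r)$ has little spectral mass at frequencies well below $d/(2r)$. We construct a signed averaging kernel on the attack ball that preserves constants and damps such a spectrum. Its Fourier transform solves a Bessel equation, which makes the loss independent of $d$.

**Corollary 1 (From EAR to ASR).** *If the learner is $r$-local and $P_{\rm adv}\ge\delta$ on $U^\epsilon$, then*

$$\operatorname{odds}(\mathrm{ASR}_U)\ge\frac{M_r}{16\Lambda}\operatorname{odds}(\delta).\tag{3}$$

*Suppose instead that the sample has exactly $n$ points, and that $\mathbb P(X\in B(x,r+\epsilon))\le\beta<1$ for all $x\in U$. Then the same hypotheses give $1-\mathrm{ASR}_U\le16\Lambda/((1-\beta)^2M_r\delta)$.*

**Comparison with the source identity.** Suppose the odds of EAR are positive and finite, and vary by at most a factor $\kappa$ over the attack balls centered in $U$. By (3), the identity $A_\epsilon(x)=\sup_{B(x,\epsilon)}P_{\rm adv}$ fails on $U$ for every $r$-local learner once $M_r>16\kappa\Lambda$. Its monotonicity assumption then fails too. For bounded $\kappa\Lambda$, this happens at $\epsilon=O(r/d)$.

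**Comparison with concentration of measure.** For the Gaussian mixtures in (1), suppose $r+\epsilon\le\sigma\sqrt d/2$. Then $M_r\ge e^{2\epsilon\sqrt d/\sigma}$, so the expected mass of robust points in $U$ is at most $16e^{-\epsilon\sqrt d/\sigma}/\delta$. This is small at a radius of order $\sigma\log(e/\delta)/\sqrt d$. For a single Gaussian and error mass $\delta$, isoperimetry gives only a radius of order $\sigma\sqrt{\log(e/\delta)}$.

Theorem 1 also has a deterministic consequence.

**Corollary 2 (Most balls meet many cells).** *Partition $\mathbb R^d$ into countably many Borel cells of diameter at most $2r$, and let $N(x)$ count the cells meeting $B(x,\epsilon)$. Then $\int_U N^{-1}dx\le16|U^\epsilon|/M_r$ for every Borel $U$. In particular, for $t>0$ the set $\{N<tM_r\}$ has upper density at most $16t$.*

Vander Woude et al. (2023, Corollary 1.6) prove, for every norm, that some point has $N\ge M_r$. Corollary 2 shows that in the Euclidean norm this is typical, up to a constant.

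### 3.3 Generalization to Learners with Small Influence

An accurate $r$-local learner with small $r$ usually needs exponentially many examples. A version of the inequality survives without that restriction.

Let $X$ be uniform on the unit sphere $S^d$, $d\ge2$, with geodesic distance and normalized measure. A learner has *influence at most $q$* if each labelled example $z$ has a Borel set $K_z$ of measure at most $q$ such that adding $z$ to any training set changes no prediction outside $K_z$. For the fixed-radius rule, $q=n_{\rm eff}/n$, where $n_{\rm eff}$ is the expected number of neighbors.

**Theorem 2 (Amplification on the sphere).** *Let the learner have influence at most $q\in(0,1)$, and let $0<\epsilon<\pi$. Put $\ell=\log(1/q)$ and $\theta=(d\epsilon^2/(2\ell))^{1/3}$. For every Borel $U\subseteq S^d$,*

$$\int_U\frac{1-A_\epsilon}{A_\epsilon}\ \le\ 8\,e^{-(1-\theta)\epsilon\sqrt{2d\ell}}\int_{U^\epsilon}\frac{1-P_{\rm adv}}{P_{\rm adv}}.\tag{4}$$

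*The constant 2 under the square root cannot be increased.*

The proof is in Appendix A.3. Suppose $P_{\rm adv}\ge e^{-L}$ everywhere, with $L\to\infty$ and $L=o(\ell)$. Then the attack success rate tends to one at radius $(1+o(1))L/\sqrt{2d\ell}$. The isoperimetric bound of Gilmer et al. (2018) has order $\sqrt{L/d}$. For the fixed-radius rule, (4) gains a factor of order $\sqrt{\log(n/n_{\rm eff})/L}$.

## 4 ADVERSARIAL PURIFICATION AND THE VOLUME RATIO

### 4.1 Bounds for All Purifiers

A purifier can lower the EAR of its outputs, and it can make nearby inputs share their errors. Theorem 1 limits the second effect. To see how much of it is attainable, we use ball carving (Charikar et al., 1998). Take a homogeneous Poisson process $(z_i,t_i)$ on $\mathbb R^d\times(0,\infty)$. The *rounding purifier* $Q$ sends $x$ to the center $z_i\in B(x,\rho)$ with the smallest $t_i$.

**Theorem 3 (Limits of purification).** *Suppose that for every $x\in U$, the label $k^\star$ is constant on $B(x,\rho+\epsilon)$ and $\delta_-\le P_{\rm adv}\le\delta_+$ there. Write $\mathrm{ASR}_U(g)$ for the attack success rate of $f_{\mathcal D}\circ g$.*

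*(a) If the learner is $r$-local, every purifier $g$ with budget $\rho$ satisfies*

$$\operatorname{odds}\big(\mathrm{ASR}_U(g)\big)\ge\frac{M_{r+\rho}}{16\Lambda}\operatorname{odds}(\delta_-).$$

*(b) For every learner, $\mathrm{ASR}_U(Q)\le C M_\rho\log^3(eM_\rho)\,\delta_+$, where $C$ is an absolute constant.*

*(c) If the learner is $r$-local, every purifier $g$ with budget $\rho$ that is continuous on $U^\epsilon$ satisfies*

$$1-\mathrm{ASR}_U(g)\le2\Lambda e^{-\epsilon d/(2\rho)}+e^{-\delta_-\rho/(8dr)}.$$

The proof is in Appendix B. Part (b) uses a standard construction, with an analysis that avoids any separate factor depending on $d$. Part (c) applies to finite-time flows of locally Lipschitz fields and to neural purifiers with continuous activations. It is informative only for very small bandwidth, $r\ll\delta_-\rho/d$.

### 4.2 The Optimal Robust Radius

**Corollary 3 (Sharp threshold).** *Consider a sequence of instances of Theorem 3 with $r$-local learners, in arbitrary dimensions. Assume*

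$$\log(1/\delta_\pm)=(1+o(1))L,\qquad L\to\infty,\qquad r=o(\rho),\qquad\log\Lambda=o(L).$$

*Fix $\gamma>0$. The infimum of $\mathrm{ASR}_U(g)$ over purifiers with budget $\rho$ tends to 0 if $d\log(1+\epsilon/\rho)\le(1-\gamma)L$. It tends to 1 if $d\log(1+\epsilon/\rho)\ge(1+\gamma)L$.*

In this sense the critical radius is $\rho(e^{L/d}-1)$. Under these hypotheses, tolerating attacks as large as the purifier's own budget requires an EAR of at most $2^{-(1-o(1))d}$.

## 5 A SYNTHETIC EXAMPLE

Let $X$ be uniform on two disjoint cubes, one for each class, and flip each label with a fixed probability $\eta\in(0,1/2)$. Use the source paper's fixed-radius rule. At distance more than $r$ from the faces, its EAR is a constant $e^{-L}$ that depends only on $\eta$ and $n_{\rm eff}$. Moreover, $L\to\infty$ as $n_{\rm eff}\to\infty$.

Set $\epsilon=\rho L/(2d)$, and let $U$ consist of the points at distance more than $r+\rho+\epsilon$ from the faces. As $L\to\infty$, enlarge the cubes so that $\Lambda\to1$ and $\mathbb P(X\in U)\to1$. Choose $r=o(\rho e^{-L}/d)$, increasing $n$ to keep the prescribed $n_{\rm eff}$. Theorem 3 gives

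$$\mathrm{ASR}_U(Q)=O(L^3e^{-L/2})\to0,\qquad\inf_{g\ \rm continuous}\mathrm{ASR}_U(g)\to1,$$

where all purifiers have budget $\rho$. On the attack balls, every output of every such purifier has EAR exactly $e^{-L}$. Thus post-purification EAR cannot distinguish a nearly perfect defense from one that almost always fails.

## 6 RELATED WORK

**Lower bounds on vulnerability.** Gilmer et al. (2018), Fawzi et al. (2018) and Mahloujifar et al. (2019) derive vulnerability from isoperimetry. These bounds are sharp for arbitrary error sets, and our improvements use locality. Wang et al. (2018) show that $k$-nearest neighbors with fixed $k$ is asymptotically non-robust under label noise. Paleka and Sanyal (2023) treat classifiers that interpolate noisy labels. Zhang et al. (2026) obtain minimax adversarial rates over smoothness classes in fixed dimension. Theorem 1 applies to each local learner and each distribution, with constants independent of dimension.

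**Random partitions.** Ball carving and its use in counting the cells near a point are well established (Charikar et al., 1998; Filtser, 2020). Głuch and Urbanke (2020) build robust classifiers from random partitions. Their bound pays for every attack ball that is cut, and they ask about the regime where the target adversarial risk far exceeds the base risk. Corollary 3 treats that regime for purification of local learners. Vander Woude et al. (2023) apply the classical Brunn–Minkowski inequality cell by cell, as we do in part of Theorem 3(c). A finite-range random set need not come from bounded cells, so that argument does not give Theorem 1.

**Analytic tools.** Second moment bounds with signed weights go back at least to Gallot (1966). Relating spectra to distances through finite propagation is due to Cheeger et al. (1982) and Chung et al. (1996). Ehm et al. (2004) determine the least second spectral moment of a compactly supported radial covariance, which suggests the frequency $d/(2r)$. They also use the factorization behind Lemma 2. The use of hypercontractivity for functions of small support follows Kahn et al. (1988).

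## 7 CONCLUSION

For local learners, the least possible amplification from EAR to Euclidean attack success is the volume ratio $(1+\epsilon/r)^d$, up to a universal constant and the factor $\Lambda$. Under the hypotheses of Corollary 3, this determines the robust radius of the best purifier.

Several questions remain open. Our lower bounds apply to $\ell_\infty$ attacks by inclusion, but we do not claim sharpness there. We have not determined the optimal purifier when $\rho$ is comparable to $r$, or when EAR varies greatly within the budget. Theorem 3 does not cover purifiers fitted to the classifier's own training set.

## REFERENCES

Anonymous. Expected adversarial risk: A data-centric view of adversarial purification. Submission to *ICLR*, 2027.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

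J. Cheeger, M. Gromov, and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*, 17, 1982.

F. Chung, A. Grigor'yan, and S.-T. Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. *Adv. Math.*, 117, 1996.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

L. Dümbgen and J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statist. Probab. Lett.*, 165, 2020.

W. Ehm, T. Gneiting, and D. Richards. Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.*, 356, 2004.

A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.

A. Filtser. Scattering and sparse partitions, and their applications. *ICALP*, 2020.

S. Gallot. A bound for the maximum of a number of random variables. *J. Appl. Probab.*, 3, 1966.

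J. Gilmer, L. Metz, F. Faghri, S. Schoenholz, M. Raghu, M. Wattenberg, and I. Goodfellow. Adversarial spheres. arXiv:1801.02774, 2018.

G. Głuch and R. Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. *AISTATS*, 2020.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

G. Last and M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 150, 2011.

S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.

C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*, 48, 1982.

D. Paleka and A. Sanyal. A law of adversarial risk, interpolation, and label noise. *ICLR*, 2023.

J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837, 2023.

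Y. Wang, S. Jha, and K. Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. *ICML*, 2018.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, 1944.

Y. Zhang, J. Peng, and Y. Yang. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

## A PROOFS OF SECTION 3

### A.1 Auxiliary lemmas

The first lemma holds both in $\mathbb R^d$ and on the sphere. Let $U$ be bounded, and assume $\int_{U^\epsilon}(1-P_{\rm adv})/P_{\rm adv}<\infty$. Then $P_{\rm adv}>0$ almost everywhere on $U^\epsilon$. At these points define

$$Z(y)=\frac{\mathbb I\{y\in E\}}{P_{\rm adv}(y)}-1,$$

and put $Z=0$ elsewhere. Then

$$\mathbb EZ(y)=0,\qquad\mathbb E\|Z\|_2^2=\int_{U^\epsilon}\frac{1-P_{\rm adv}}{P_{\rm adv}}.\tag{5}$$

**Lemma 1 (Signed second moment).** *Let $T$ have a bounded real kernel $k(x,y)$ that vanishes at distances at least $\epsilon$ and satisfies $\int k(x,y)\,dy=1$. Then*

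$$\int_U\frac{1-A_\epsilon}{A_\epsilon}\le\mathbb E\|TZ\|_2^2.$$

*Proof.* Fix $x\in U$. The variable $1+TZ(x)$ has mean one, and it vanishes whenever $E$ misses $B(x,\epsilon)$. Cauchy–Schwarz gives $1\le A_\epsilon(x)\big(1+\mathbb E[TZ(x)^2]\big)$. Rearrange and integrate. ∎

**Facts about entire functions.** "Type" means exponential type.

- **(F1)** An entire function of type at most $2r$ that is bounded and nonnegative on $\mathbb R$ equals $|F|^2$ on $\mathbb R$, for some entire $F$ of type at most $r$ (Boas, 1954, §7.5).
- **(F2)** If $F$ is even, entire, of type at most $a$ and bounded on $\mathbb R$, then in every dimension $F(|\cdot|)$ is the Fourier transform of a distribution supported in $B(0,a)$. This is the Paley–Wiener–Schwartz theorem, since $|F(z)|\le Ce^{a|\operatorname{Im}z|}$ and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$.

**Facts about Bessel functions.** Put $\nu=d/2\ge1/2$, $J=J_\nu$ and $Y=Y_\nu$. Both functions solve $t(ty')'=(\nu^2-t^2)y$, and $JY'-J'Y=2/(\pi t)$.

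- **(B1)** On $(0,\nu]$, the functions $J,J',J_{\nu+1},-Y,Y'$ are positive (DLMF, §10.21(i)).
- **(B2)** For $t>\nu$, $J(t)^2+Y(t)^2\le2/(\pi\sqrt{t^2-\nu^2})$ (Watson, 1944, §13.74).
- **(B3)** $J(\nu)\le0.45\,\nu^{-1/3}$ and $J'(\nu)\le0.42\,\nu^{-2/3}$ (Watson, 1944, §8.54).

The function $(tJ')^2-(\nu^2-t^2)J^2$ tends to zero at the origin and has derivative $2tJ^2$. Hence

$$tJ'(t)\ge\sqrt{\nu^2-t^2}\,J(t)\qquad(0<t\le\nu).\tag{6}$$

Call a probability density $m$ on $(0,\infty)$ *admissible* if $m(\xi)=\xi^{d-1}G(\xi)$, where $G$ is even, entire, of type at most $2r$, and bounded and nonnegative on $\mathbb R$.

**Lemma 2 (Low frequencies).** *If $m$ is admissible and $0<\xi<\nu/r$, then*

$$m(\xi)\le\frac{2\nu^2J(r\xi)^2}{\xi\sqrt{\nu^2-r^2\xi^2}}.$$

*Proof.* Write $G=|F|^2$ by (F1), and split $F=F_e+F_o$ into even and odd parts. Since $G$ is even, $G=|F_e|^2+|F_o|^2$ on $\mathbb R$.

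Apply (F2) to $F_e$ in dimension $d$, and to $F_o(\xi)/\xi$ in dimension $d+2$. Both are square integrable there, so both are Fourier transforms of radial $L^2$ functions supported in $B(0,r)$. The Hankel form of the radial Fourier transform gives

$$\xi^{\frac{d-1}2}F_e(\xi)=\int_0^rh_e(s)\sqrt{s\xi}\,J_{\nu-1}(s\xi)\,ds,\qquad\xi^{\frac{d-1}2}F_o(\xi)=\int_0^rh_o(s)\sqrt{s\xi}\,J_\nu(s\xi)\,ds.$$

By Plancherel, $\|h_e\|_2^2+\|h_o\|_2^2=\int m=1$.

The recurrences $tJ_{\nu-1}=tJ'+\nu J=2\nu J-tJ_{\nu+1}$ and (B1) give $0\le tJ_{\nu-1}\le2\nu J$ on $(0,\nu]$. The same bound is immediate for $tJ_\nu$. Put $u=r\xi$. Cauchy–Schwarz and then (6) give

$$m(\xi)\le\frac{4\nu^2}\xi\int_0^u\frac{J(t)^2}t\,dt\le\frac{4\nu^2}{\xi\sqrt{\nu^2-u^2}}\int_0^uJJ'\,dt=\frac{2\nu^2J(u)^2}{\xi\sqrt{\nu^2-u^2}}.\qquad∎$$

**Lemma 3 (The multiplier).** *For $R>r$ there is an even entire function $\Psi$ of type at most $R-r$, real and bounded on $\mathbb R$, such that $\Psi(0)=1$ and*

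$$\int_0^\infty\Psi^2m\le16(r/R)^d\quad\text{for every admissible }m.$$

*Proof.* Let $y_\xi$ solve

$$s(sy')'=(\nu^2-\xi^2s^2)y,\qquad y(r)=1,\quad y'(r)=0,$$

and put $W(\xi)=y_\xi(R)$. This is an entire function of $\xi^2$, real on $\mathbb R$. For $|\xi|\ge1$, the vector $(\xi y,y')$ solves a linear system on $[r,R]$ whose matrix has norm at most $|\xi|+O(1)$. By Grönwall's inequality, $W$ has type at most $R-r$. Also,

$$W(0)=\cosh\big(\nu\log(R/r)\big)\ge\tfrac12(R/r)^{d/2}.$$

We take $\Psi=W/W(0)$. It suffices to prove that $W$ is bounded on $\mathbb R$ and that $\int W^2m\le4$.

**Step 1: $\xi>\nu/r$.** The function $y^2+(sy')^2/(\xi^2s^2-\nu^2)$ equals 1 at $s=r$. Its derivative is $(sy')^2\frac{d}{ds}(\xi^2s^2-\nu^2)^{-1}\le0$. So $|W(\xi)|\le1$. This proves boundedness, and this range contributes at most 1.

**Step 2: a formula for $0<\xi<\nu/r$.** Put $u=r\xi$. The initial conditions and the Wronskian give

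$$J(u)W(\xi)=aJ(R\xi)-bY(R\xi),\tag{7}$$

where

$$a=\tfrac{\pi u}2J(u)Y'(u)=1+\tfrac{\pi u}2J'(u)Y(u),\qquad b=\tfrac{\pi u}2J(u)J'(u).$$

By (B1), $0\le a\le1$. Both $J$ and $tJ'$ increase on $(0,\nu]$, the latter by Bessel's equation. Thus (B3) gives $0\le b\le\frac\pi2(0.45)(0.42)<0.3$.

**Step 3: $\nu/R<\xi<\nu/r$.** Apply Cauchy–Schwarz to (7), with $a^2+b^2\le1.09$. By (B2) and Lemma 2, this range contributes at most

$$1.09\cdot\frac2\pi\int_{\nu/R}^{\nu/r}\frac{2\nu^2\,d\xi}{\xi\sqrt{(\nu^2-r^2\xi^2)(R^2\xi^2-\nu^2)}}=1.09\cdot\frac2\pi\int_{r^2}^{R^2}\frac{dz}{\sqrt{(z-r^2)(R^2-z)}}=2.18.$$

Here we substituted $z=\nu^2/\xi^2$.

**Step 4: $0<\xi<\nu/R$.** Rewrite (7) as

$$J(u)W(\xi)=J(R\xi)+\tfrac{\pi u}2J'(u)\big[Y(u)J(R\xi)-J(u)Y(R\xi)\big].$$

The bracket is nonpositive, because the Wronskian shows that $Y/J$ increases on $(0,\nu]$. Both terms of (7) are nonnegative by (B1). Hence $0\le J(u)W(\xi)\le J(R\xi)$. By Lemma 2 and $r<R$, this range contributes at most

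$$I=\int_0^\nu\frac{2\nu^2J(t)^2}{t\sqrt{\nu^2-t^2}}\,dt.$$

Substitute $t=\nu\sqrt{1-v^2}$, and put $S(v)=\int_0^v\frac{s^2}{1-s^2}ds\ge v^3/3$. Integrating (6) gives $J(t)\le J(\nu)e^{-\nu S(v)}$. Since $(1-v^2)^{-1}=1+S'(v)$,

$$I\le2\nu J(\nu)^2\int_0^1(1+S')e^{-2\nu S}\,dv\le J(\nu)^2\Big(2\nu\int_0^\infty e^{-2\nu v^3/3}dv+1\Big).$$

Using $\int_0^\infty e^{-s^3}ds<0.893$, (B3) and $\nu\ge1/2$, we obtain $I\le0.2025\,(2.05+\nu^{-2/3})<0.74$.

The three ranges contribute at most $1+2.18+0.74<4$. ∎

### A.2 Proof of Theorem 1 and its corollaries

*Proof of Theorem 1.* Since $\{w^\epsilon>t\}=\{w>t\}^\epsilon$, the layer-cake formula reduces (2) to $w=\mathbb I_U$. By monotone convergence we may take $U$ bounded. We may assume that the right side is finite, so that $Z$ is defined. If $\mathbb E\|Z\|_2^2=0$, Lemma 1 with any averaging kernel finishes the proof.

Otherwise, consider $c(h)=\int\mathbb E[Z(y)Z(y+h)]\,dy$. This function is bounded and vanishes for $|h|>2r$. Its Fourier transform is $\mathbb E|\widehat Z|^2$. The average of that transform over the sphere of radius $\xi$ is

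$$\int c(h)\operatorname*{avg}_{|\omega|=1}\cos(\xi\,\omega\cdot h)\,dh.$$

As a function of $\xi$, this is even, entire, of type at most $2r$, and bounded and nonnegative on $\mathbb R$. Multiplying by $\xi^{d-1}$ and normalizing gives an admissible density $m$.

Fix $0<\epsilon'<\epsilon$, and take $\Psi$ from Lemma 3 with $R=r+\epsilon'$. By (F2), $\Psi(|\cdot|)$ is the Fourier transform of a real distribution supported in $B(0,\epsilon')$. Convolve it with a smooth probability density supported in $B(0,(\epsilon-\epsilon')/2)$. The result is a smooth function $k$, supported in the open $\epsilon$-ball, with $\int k=1$ and $|\widehat k|\le|\Psi(|\cdot|)|$. Lemma 1, Plancherel and Lemma 3 give

$$\int_U\frac{1-A_\epsilon}{A_\epsilon}\le\mathbb E\|k*Z\|_2^2\le\mathbb E\|Z\|_2^2\int\Psi^2m\le16\Big(\frac r{r+\epsilon'}\Big)^d\,\mathbb E\|Z\|_2^2.$$

Let $\epsilon'\uparrow\epsilon$ and use (5).

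For sharpness, use Proposition 1, with $U$ the inner cube at distance $r+2\epsilon$ from the faces. Let $\eta\to0$, and then let the side grow, so that $|U^\epsilon|/|U|\to1$. ∎

*Proof of Corollary 1.* Take $w=p\mathbb I_U$ in (2), and apply Jensen's inequality to the convex function $(1-t)/t$. This proves (3).

For fixed $n$, we use the inequality $\mathrm{Bin}(n,q)\{j\}\le(1-q)^{-1}\mathrm{Poisson}(nq)\{j\}$, valid for all $j$ (Dümbgen and Wellner, 2020). Given their number, the examples in a ball have the same law in both models. So an event determined by a ball of mass at most $\beta$ is at most $(1-\beta)^{-1}$ times as likely in the fixed-size model as in the Poisson model. Applied to errors, this shows that the Poisson EAR is at least $(1-\beta)\delta$ on $U^\epsilon$. Use (3), and apply the comparison again to the event that $E$ misses $B(x,\epsilon)$. ∎

*Proof of Corollary 2.* Put each cell in $E$ independently with probability $\delta$. Then $E$ has range $2r$, and $A_\epsilon=1-(1-\delta)^N$. Take $w=\mathbb I_U$, multiply (2) by $\delta$, and let $\delta\to0$. Since $\delta(1-A_\epsilon)/A_\epsilon\to1/N$, Fatou's lemma gives the integral bound. Markov's inequality on large balls gives the density bound. ∎

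### A.3 Proof of Theorem 2

We may assume that the right side of (4) is finite. Let $H=-\Delta/d$, where $\Delta$ is the spherical Laplacian. Put

$$s=\epsilon\sqrt d,\qquad t=\sqrt\theta,\qquad\lambda=\frac{\ell\tanh t}{2t},\qquad T_\epsilon=\frac{\cosh(s\sqrt{\lambda-H})}{\cosh(s\sqrt\lambda)}.$$

Then $T_\epsilon1=1$. The numerator is the solution operator at time $\epsilon$ for $\ddot u=\Delta u+d\lambda u$ with zero initial velocity. By finite propagation speed, it enlarges supports by at most $\epsilon$.

**Step 1: functions of small support.** Mueller and Weissler (1982) prove $\|e^{-tH}h\|_2\le\|h\|_{1+e^{-2t}}$. If $h$ vanishes outside a set of measure at most $q$, Hölder's inequality gives

$$\|e^{-tH}h\|_2^2\le q^{\tanh t}\|h\|_2^2=e^{-2t\lambda}\|h\|_2^2.$$

For every $\mu\ge0$,

$$\cosh^2(s\sqrt{\lambda-\mu})\le1+e^{s^2/(2t)+2t(\lambda-\mu)}.$$

Indeed, the left side is at most 1 when $\mu\ge\lambda$. Otherwise it is at most $e^{2s\sqrt{\lambda-\mu}}$, and the arithmetic–geometric mean inequality applies. Expanding in spherical harmonics yields

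$$\|T_\epsilon h\|_2^2\le8e^{-2s\sqrt\lambda+s^2/(2t)}\|h\|_2^2.$$

Now $\sqrt{\tanh t/t}\ge\tanh t/t\ge1-\theta/3$, and $s^2/(2t)=\theta s\sqrt{2\ell}/2$. So the factor above is at most $\kappa_\epsilon:=8e^{-(1-\theta)s\sqrt{2\ell}}$.

**Step 2: decomposition of the covariance.** Let $D_z$ be the increment of a functional when the example $z$ is added. For $\mathbf z=(z_1,\dots,z_j)$, put $h_{\mathbf z}(x)=\mathbb E[D_{z_1}\cdots D_{z_j}Z(x)]$. The Fock space identity for square-integrable Poisson functionals (Last and Penrose, 2011) states that

$$\mathbb E[Z(x)Z(y)]=\sum_{j\ge1}\frac1{j!}\int h_{\mathbf z}(x)h_{\mathbf z}(y)\,d(nP)^j(\mathbf z).$$

Each $h_{\mathbf z}$ vanishes outside $K_{z_1}$.

Fix $\epsilon'<\epsilon$. Let $T$ be $T_{\epsilon'}$ followed by convolution with a smooth zonal probability density of radius less than $\epsilon-\epsilon'$. This convolution is an $L^2$ contraction, and $T$ satisfies the hypotheses of Lemma 1. By Step 1,

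$$\mathbb E\|TZ\|_2^2=\sum_j\frac1{j!}\int\|Th_{\mathbf z}\|_2^2\le\kappa_{\epsilon'}\sum_j\frac1{j!}\int\|h_{\mathbf z}\|_2^2=\kappa_{\epsilon'}\,\mathbb E\|Z\|_2^2.$$

The interchanges are justified by $\mathbb E\|Z\|_2^2<\infty$ and the bounded kernel. Apply Lemma 1 and let $\epsilon'\uparrow\epsilon$.

**Step 3: sharpness.** Use the rule of Proposition 1 with caps of measure $q$. Let $\eta\to0$, and then $d\to\infty$ with $s$ fixed. With $\Phi$ and $\varphi$ the standard normal distribution and density, the odds ratio tends to $\Phi(\Phi^{-1}(q)+s)/q$. By log-concavity of $\Phi$, this is at most $e^{sa}$, where $a=\varphi(\Phi^{-1}(q))/q$.

The number $a$ is the mean of a standard Gaussian conditioned on its upper tail of probability $q$. Jensen's inequality gives $e^{a^2}\le e^{a^2/2}/q$, so $a\le\sqrt{2\ell}$. Taking $s=1$ and $\ell\to\infty$ makes $\theta\to0$ and proves the claim. ∎

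### A.4 Proof of (1)

By scaling, let $\sigma=1$. Then $p$ is a mixture of translates of the standard Gaussian density $\varphi_d$, so $\int p^\epsilon\le\int\varphi_d^\epsilon$. Put $m_j=\int_0^\infty s^je^{-s^2/2}ds$. Cauchy–Schwarz and $m_{j+1}=jm_{j-1}$ give $m_j/m_{j+1}\le j^{-1/2}$ for $j\ge1$. The layer-cake formula then yields

$$\int\varphi_d^\epsilon=\sum_{i=0}^d\binom di\epsilon^i\frac{m_{d+1-i}}{m_{d+1}}\le\sum_{i=0}^d\frac{(\epsilon\sqrt d)^i}{i!}\le e^{\epsilon\sqrt d}.\qquad∎$$

## B PROOFS OF SECTION 4

In parts (a) and (c), we condition on the purifier's randomness and treat $g$ as fixed.

### B.1 Proof of Theorem 3(a)

The learner $f_{\mathcal D}\circ g$ is $(r+\rho)$-local. For $y\in U^\epsilon$ we have $k^\star(g(y))=k^\star(y)$, so its EAR at $y$ is $P_{\rm adv}(g(y))\ge\delta_-$. Apply Corollary 1. ∎

### B.2 Proof of Theorem 3(b)

Fix $x\in U$. Translate and rescale so that $x=0$ and $\rho=1$, and so that centers arrive in each unit ball at rate 1. Write $M=(1+\epsilon)^d$. Let $N$ be the number of values of $Q$ on $B(0,\epsilon)$. A union bound, conditional on $Q$, bounds the attack probability by $\delta_+\mathbb EN$.

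Let $\tau$ be the first time at which the unit balls around the centers cover $B(0,\epsilon)$. Every value counted by $N$ is a center that arrives in $B(0,1+\epsilon)$ by time $\tau$. Since $\tau$ is a stopping time, Wald's identity gives $\mathbb EN\le M\,\mathbb E\tau$. It remains to show that $\mathbb E\tau\le C\log^3(eM)$.

**Case 1: $\epsilon^2\le1/(4d)$.** Centers with $|z|^2\le1-1/(2d)$ arrive at rate at least $1/2$. Group them into consecutive batches of size $b=\lceil128d^2\epsilon^2\rceil$. The mean $\bar z$ of a batch satisfies $\mathbb E|\bar z|^2\le1/b$. Hence $|\bar z|\le1/(8d\epsilon)$ with probability at least $1/2$. On this event, every $|y|\le\epsilon$ satisfies

$$\frac1b\sum_i|y-z_i|^2\le\epsilon^2+2\epsilon|\bar z|+1-\frac1{2d}\le1,$$

so the batch covers $B(0,\epsilon)$. The batches are independent, so $\mathbb E\tau\le4b$. Since $\log M\ge d\epsilon/2$, this is $O(\log^2(eM))$.

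**Case 2: $\epsilon^2>1/(4d)$.** Take a $1/(2d)$-net of $B(0,\epsilon)$ with at most $(1+4d\epsilon)^d$ points. The ball is covered once each net point has a center within distance $1-1/(2d)$. For each net point, such centers arrive at rate at least $1/2$. Thus $\mathbb P(\tau>t)\le(1+4d\epsilon)^de^{-t/2}$, and

$$\mathbb E\tau\le2+2d\log(4d)+2\log M.$$

In this case $\log M\ge\sqrt d/4$, so the right side is $O(\log^3(eM))$. ∎

### B.3 Proof of Theorem 3(c)

Put $D=\rho/(4d)$. Let $S$ be the set of $x\in U$ such that $|g(y)-g(x)|\le D$ whenever $|y-x|<\epsilon$.

**Step 1: points outside $S$.** If $x\in U\setminus S$, the continuous function $|g(y)-g(x)|$ takes every value in $[0,D']$ on the open attack ball, for some $D'>D$. The image of that ball therefore contains $\lfloor D/(2r)\rfloor+1$ points pairwise more than $2r$ apart. Their errors are independent, and each has probability at least $\delta_-$. So $x$ is robust with probability at most $e^{-\delta_-D/(2r)}=e^{-\delta_-\rho/(8dr)}$.

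**Step 2: the mass of $S$.** Let $Q$ be an auxiliary rounding purifier with budget $\rho$. It is constant on $B(g(x),D)$ if the first center in $B(g(x),\rho+D)$ lies in $B(g(x),\rho-D)$. This has probability $\big(\frac{\rho-D}{\rho+D}\big)^d\ge1/2$.

Fix a bounded Borel set $V\subseteq U$, and partition $V^\epsilon$ into the cells $C_i=V^\epsilon\cap\{Q\circ g=z_i\}$. Each cell lies in $B(z_i,2\rho)$. Let $C_i^-$ be the set of points whose open $\epsilon$-ball lies in $C_i$. If $C_i^-$ is nonempty, the classical Brunn–Minkowski inequality gives

$$|C_i^-|^{1/d}\le|C_i|^{1/d}-|B(0,\epsilon)|^{1/d}\le\Big(1-\frac\epsilon{2\rho}\Big)|C_i|^{1/d}.$$

Each $x\in S\cap V$ lies in $\bigcup_iC_i^-$ with probability at least $1/2$. Summing over cells and averaging over $Q$ gives $|S\cap V|\le2e^{-\epsilon d/(2\rho)}|V^\epsilon|$. This extends to unbounded $V$ by monotone convergence.

Integrating over the level sets $V=\{p\mathbb I_U>t\}$ yields $\mathbb P(X\in S\mid X\in U)\le2\Lambda e^{-\epsilon d/(2\rho)}$. Adding the bound from Step 1 completes the proof. ∎

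### B.4 Proof of Corollary 3

If $\log M_\rho\le(1-\gamma)L$, part (b) gives $\mathrm{ASR}_U(Q)\le e^{-\gamma L+o(L)}$.

For the other direction, concavity of the logarithm gives $\log M_{r+\rho}\ge\frac\rho{r+\rho}\log M_\rho$. If $\log M_\rho\ge(1+\gamma)L$, part (a) therefore gives $\operatorname{odds}(\mathrm{ASR}_U(g))\ge e^{\gamma L-o(L)}$, uniformly in $g$. ∎
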